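\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dom}{\mathbf{dom}}
\DeclareMathOperator{\dist}{\mathbf{dist}}

\title{A short proof of the exact worst-case rates for\\ Douglas--Rachford and Davis--Yin splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Suh, Jiang, and Ma determined the exact worst-case ergodic primal--dual gap for both update orders of Douglas--Rachford splitting (DRS) and for one order of Davis--Yin splitting (DYS). Their proofs verify long sum-of-squares identities. We prove the same bounds, with the same constants, from the subgradient inequality, the descent lemma, Jensen's inequality, and one telescoping sum. The new step is to estimate the smooth term at shifted points that have the same average as the iterates. For the remaining order of DYS, we show that the exact constant after $K$ iterations is $1/(\alpha(K+1-\alpha L))$ in dimension at least two, where $L$ is the smoothness constant and $\alpha\le 1/L$ is the step size. At $\alpha=1/L$, this confirms their conjecture that the constant $1/(\alpha K)$ cannot be improved.
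\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 65K05 $\cdot$ 68Q25 $\cdot$ 90C25

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:prob}
    \underset{x\in\reals^n}{\text{minimize}}\quad f(x)+g(x)+h(x),
\end{equation}
in which $f$ and $g$ are closed, convex, and proper (CCP), and $h$ is convex with an $L$-Lipschitz gradient. Davis--Yin splitting (DYS) \cite{DY17} takes a proximal step on each of $f$ and $g$ and a gradient step on $h$, all with step size $\alpha$. The case $h=0$ is Douglas--Rachford splitting (DRS) \cite{LM79}. Each method has two variants, labeled $gf$ and $fg$ according to the order of the proximal steps.

Let $\cL(x,u)=f(x)+h(x)+\inner{u}{x}-g^*(u)$ be the Lagrangian of \eqref{eq:prob}, and let $(\bar x,\bar u)$ be the average of the first $K$ primal--dual iterates. The main result of Nguyen, Suh, Jiang, and Ma \cite{NSJM25} is the bound
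\begin{equation}\label{eq:main}
    \cL(\bar x,u)-\cL(x,\bar u)\le \frac{\|x^0-x\|^2+\alpha^2\|u^0-u\|^2}{\alpha(K+1)}
    \qquad\text{for all } x\in\dom f,\ u\in\dom g^*.
\end{equation}
It holds for both variants of DRS with any $\alpha>0$ and for DYS-$fg$ with $\alpha=1/L$, and in each case an example attains equality. For DYS-$gf$ with $\alpha=1/L$, they prove the bound with $K$ in place of $K+1$, show that \eqref{eq:main} can fail, and conjecture that their bound is tight.

Each of the four upper bounds in \cite{NSJM25} is read off from its own algebraic identity, an approach motivated by performance estimation \cite{DT14}. The hardest case is DYS-$fg$. There the identity has six groups of terms, among them a double sum of squares, and its verification takes several pages. This paper gives a direct argument in its place.

\paragraph{Contributions.}
\begin{itemize}
    \item We prove \eqref{eq:main} for DYS-$fg$ by applying one elementary inequality for $h$ twice (Proposition~\ref{prop:fg} and Theorem~\ref{thm:fg}). No sum-of-squares certificate or cocoercivity inequality is involved.
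    \item We treat DRS and DYS together, so two short arguments give all four upper bounds of \cite{NSJM25}. The worst-case examples are checked by direct evaluation. No result of \cite{NSJM25} is assumed.
    \item We find the exact worst-case constant of DYS-$gf$ for every $\alpha\le1/L$, using a new planar example (Theorem~\ref{thm:gf-ex}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:bg} collects the tools, the algorithms, and the earlier results. Section~\ref{sec:analysis} proves the rate and its tightness for each order, and then specializes to DRS and compares the orders. Section~\ref{sec:conclusion} has closing remarks.

\section{Background and prior work}\label{sec:bg}

Throughout, $K\ge1$ is a fixed integer. For a sequence $\{a^k\}$, we write $\bar a=\frac1K\sum_{k=1}^K a^k$. The standard basis vectors are $e_1,\dots,e_n$.

\subsection{Basic facts and notation}

We write $g^*$ for the Fenchel conjugate of $g$, which is again CCP. For a CCP function $f$, the proximal operator is characterized by
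\begin{equation}\label{eq:prox}
    b=\prox_f(a)\quad\Longleftrightarrow\quad a-b\in\partial f(b).
\end{equation}
A function is $L$-smooth if its gradient is $L$-Lipschitz; we allow $L=0$. A convex $L$-smooth function $h$ satisfies the standard \emph{three-point inequality}
\begin{equation}\label{eq:three}
    h(b)\le h(c)+\inner{\nabla h(a)}{b-c}+\tfrac L2\|b-a\|^2
    \qquad\text{for all } a,b,c\in\reals^n.
\end{equation}
It is the sum of the descent lemma $h(b)\le h(a)+\inner{\nabla h(a)}{b-a}+\frac L2\|b-a\|^2$ \cite[Lemma~1.2.3]{Nesterov18} and the convexity inequality $h(a)\le h(c)+\inner{\nabla h(a)}{a-c}$.

Finally, let $z^0,\dots,z^K$ be any vectors and put $v^k=z^{k-1}-z^k$. Then
\begin{equation}\label{eq:tele}
    \frac1K\sum_{k=1}^K\Big(\inner{v^k}{z^k}+\tfrac12\|v^k\|^2\Big)
    =\frac{\|z^0\|^2-\|z^K\|^2}{2K}
    =\inner{z^0}{\bar v}-\frac K2\|\bar v\|^2,
\end{equation}
because the $k$th summand is $\frac12\|z^{k-1}\|^2-\frac12\|z^k\|^2$ and $z^K=z^0-K\bar v$.

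\subsection{Douglas--Rachford and Davis--Yin splitting algorithms}

We use the primal--dual forms of the algorithms given in \cite{NSJM25}, with an arbitrary initial pair $(x^0,u^0)$. Setting $h=0$ in them defines DRS-$gf$ and DRS-$fg$.

\paragraph{DYS-$gf$.}
When $g$ is called first, the iteration is
\begin{equation}\label{eq:gf}\tag{DYS-$gf$}
\begin{aligned}
    u^k&=\prox_{\alpha^{-1}g^*}\big(u^{k-1}+\tfrac1\alpha x^{k-1}\big),\\
    p^k&=x^{k-1}+\alpha(u^{k-1}-u^k),\\
    x^k&=\prox_{\alpha f}\big(p^k-\alpha u^k-\alpha\nabla h(p^k)\big).
\end{aligned}
\end{equation}
The usual route to an ergodic $1/K$ bound is to sum a one-step inequality for the gap. See \cite{PG18} for this algorithm, \cite{CP16} for a related one, and \cite{LY23} for a short unified treatment of the proximal point method, the primal--dual hybrid gradient method (PDHG), and ADMM. Gu and Yang \cite[Theorem~5.1]{GY19} obtained the exact ergodic constant of the proximal point method by keeping the squared step lengths in the sum and bounding them below with the Cauchy--Schwarz inequality. Our upper bound for \eqref{eq:gf} is a combination of these known steps.

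\paragraph{DYS-$fg$.}
When $f$ is called first, the iteration is
\begin{equation}\label{eq:fg}\tag{DYS-$fg$}
\begin{aligned}
    x^k&=\prox_{\alpha f}\big(x^{k-1}-\alpha u^{k-1}-\alpha\nabla h(x^{k-1})\big),\\
    u^k&=\prox_{\alpha^{-1}g^*}\big(u^{k-1}+\tfrac1\alpha(2x^k-x^{k-1})+\nabla h(x^{k-1})-\nabla h(x^k)\big).
\end{aligned}
\end{equation}
This is an instance of the PD3O algorithm \cite{Yan18}. The analyses in \cite{Yan18,JV23,DaiYan26} bound the gap at each iterate and then average. They give $\mathcal O(1/K)$ rates, in \cite{DaiYan26} for all $\alpha<2/L$, but not the constant in \eqref{eq:main}. For $h=0$, a bound with denominator $K+1$ appears in the study of PDHG in \cite{BHG24}. For general $h$, the only proof of \eqref{eq:main} known to us is that of \cite[Proposition~4.4 and Theorem~4.5]{NSJM25}.

\subsection{The performance measure and its normalization}\label{sec:normal}

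Fix a comparison pair $x\in\dom f$, $u\in\dom g^*$. As in \cite{NSJM25}, it need not be a saddle point of $\cL$. The gap and the initial distance are
\[
    G=\cL(\bar x,u)-\cL(x,\bar u),\qquad R^2=\|x^0-x\|^2+\alpha^2\|u^0-u\|^2.
\]
A routine change of variables moves $(x,u)$ to the origin and makes the step size one. Define
\begin{gather*}
    \hat f(y)=\alpha\big(f(x+y)-f(x)+\inner uy\big),\qquad
    \hat h(y)=\alpha\big(h(x+y)-h(x)\big),\\
    \hat g^*(y)=\alpha\big(g^*(u+y/\alpha)-g^*(u)\big)-\inner xy.
\end{gather*}
By \eqref{eq:prox}, the pairs $(x^k-x,\ \alpha(u^k-u))$ are the iterates of the same algorithm for these functions with step size one. Their gap at $(0,0)$ is $\alpha G$, their initial distance is $R$, and $\hat h$ is $\alpha L$-smooth. In all proofs we may therefore assume
\begin{equation}\label{eq:normal}
    \alpha=1,\qquad x=u=0,\qquad f(0)=g^*(0)=h(0)=0,
\end{equation}
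with $L$ standing for the original $\alpha L$. Then
\[
    G=f(\bar x)+g^*(\bar u)+h(\bar x),\qquad R^2=\|x^0\|^2+\|u^0\|^2.
\]
Conversely, an example satisfying \eqref{eq:normal} gives one for any step size. It can also be scaled to have $R=1$: replacing each function $\varphi$ by $r^{-2}\varphi(r\,\cdot)$ and dividing the iterates by $r>0$ preserves $L$ and divides both $G$ and $R^2$ by $r^2$.

\section{Convergence analysis of the two update orders}\label{sec:analysis}

For each order, we express the subgradients produced by the proximal steps through the fixed-point variable $z^k$ of \cite{DY17} and its decrement $v^k=z^{k-1}-z^k$. The vector $v^k$ is the one denoted by the same symbol in \cite{NSJM25}.

\subsection{\texorpdfstring{DYS-$gf$}{DYS-gf}: the rate and its tightness}

Under \eqref{eq:normal}, put $z^k=x^k+u^k$. Then $p^k=z^{k-1}-u^k=x^k+v^k$, and \eqref{eq:prox} turns \eqref{eq:gf} into
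\begin{equation}\label{eq:gf-sub}
    v^k-u^k-\nabla h(p^k)\in\partial f(x^k),\qquad x^k+v^k\in\partial g^*(u^k).
\end{equation}

\begin{theorem}[Convergence of DYS-$gf$]\label{thm:gf}
Let $f$ and $g$ be CCP, let $h$ be convex and $L$-smooth, and let $\alpha>0$ satisfy $\alpha L\le1$. For all $K\ge1$, $x\in\dom f$, and $u\in\dom g^*$, the iterates of \eqref{eq:gf} satisfy
\[
    \cL(\bar x,u)-\cL(x,\bar u)\le\frac{\|x^0-x\|^2+\alpha^2\|u^0-u\|^2}{\alpha(K+1-\alpha L)}.
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}, so that $L\le1$. The subgradient inequalities for \eqref{eq:gf-sub}, tested at the origin, and \eqref{eq:three} with $(a,b,c)=(p^k,x^k,0)$ give
\begin{align*}
    f(x^k)+g^*(u^k)&\le\inner{v^k}{z^k}-\inner{\nabla h(p^k)}{x^k},\\
    h(x^k)&\le\inner{\nabla h(p^k)}{x^k}+\tfrac L2\|v^k\|^2.
\end{align*}
Add these and average over $k$. By \eqref{eq:tele} and Jensen's inequality for $f$, $g^*$, $h$, and $\|\cdot\|^2$,
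\[
    G\le\inner{z^0}{\bar v}-\frac K2\|\bar v\|^2-\frac{1-L}{2K}\sum_{k=1}^K\|v^k\|^2
    \le\inner{z^0}{\bar v}-\frac{K+1-L}{2}\|\bar v\|^2
    \le\frac{\|z^0\|^2}{2(K+1-L)}.
\]
The result follows from $\|z^0\|^2=\|x^0+u^0\|^2\le2R^2$.
\end{proof}

At $\alpha=1/L$, this is \cite[Theorem~4.2]{NSJM25}. The next result shows that the constant cannot be lowered.

\begin{theorem}[Worst-case examples for DYS-$gf$]\label{thm:gf-ex}
Fix $n\ge2$, $K\ge1$, $\alpha>0$, and $L\ge0$ with $\alpha L\le1$. Over all instances of Theorem~\ref{thm:gf} with $R=1$, the supremum of $G$ is $1/(\alpha(K+1-\alpha L))$.
\end{theorem}

\begin{proof}
We work under \eqref{eq:normal}. Put $N=K+1-L$. For $s>0$, let $p=e_1+se_2$, and take
\[
    f(y)=K|y_1|+sy_2,\qquad g^*(y)=\inner py,\qquad h(y)=\tfrac L2\dist(y,\reals p)^2,\qquad x^0=u^0=\tfrac N2e_1.
\]
Here $g$ is the indicator function of $\{p\}$, and $\cL$ has the saddle point $(p,-Ke_1-se_2)$. Since $\prox_{g^*}(y)=y-p$, every iteration has $p^k=p$ and $\nabla h(p^k)=0$. If $z^{k-1}=(N-k+1)e_1$ and $1\le k\le K$, then
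\[
    u^k=(N-k)e_1-se_2,\qquad x^k=\prox_f\big((k+1-N)e_1+2se_2\big)=se_2,
\]
because $|k+1-N|\le K$. Hence $z^k=(N-k)e_1$, and by induction these formulas hold for $k=1,\dots,K$. Therefore
\[
    G=f(\bar x)+g^*(\bar u)+h(\bar x)
    =s^2+\Big(N-\frac{K+1}2-s^2\Big)+\frac{Ls^2}{2(1+s^2)}
    =\frac N2-\frac{L}{2(1+s^2)}.
\]
As $R^2=N^2/2$, the ratio $G/R^2$ tends to $1/N$ when $s\to\infty$.
\end{proof}

\subsection{\texorpdfstring{DYS-$fg$}{DYS-fg}: the rate and its tightness}

Under \eqref{eq:normal}, now put $z^k=x^k-u^k-\nabla h(x^k)$. Then \eqref{eq:fg} reads $x^k=\prox_f(z^{k-1})$ and $u^k=\prox_{g^*}(2x^k-z^{k-1}-\nabla h(x^k))$. Since $z^{k-1}=z^k+v^k$, \eqref{eq:prox} gives
\begin{equation}\label{eq:fg-sub}
    v^k-u^k-\nabla h(x^k)\in\partial f(x^k),\qquad x^k-v^k\in\partial g^*(u^k).
\end{equation}
The key step is to estimate $h$ at the points $x^k-v^k+\bar v$, whose average is also $\bar x$.

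\begin{proposition}\label{prop:fg}
Let $f$ and $g$ be CCP and let $h$ be convex and $1$-smooth. Under \eqref{eq:normal}, the iterates of \eqref{eq:fg} satisfy
\begin{equation}\label{eq:key}
    G\le h(\bar v)+\inner{z^0}{\bar v}-\frac{K+1}2\|\bar v\|^2.
\end{equation}
\end{proposition}

\begin{proof}
The subgradient inequalities for \eqref{eq:fg-sub}, tested at the origin, give
\[
    f(x^k)+g^*(u^k)\le\inner{v^k}{x^k-u^k}-\inner{\nabla h(x^k)}{x^k}
    =\inner{v^k}{z^k}-\inner{\nabla h(x^k)}{x^k-v^k}.
\]
Inequality \eqref{eq:three} with $(a,b,c)=(x^k,\ x^k-v^k+\bar v,\ \bar v)$ gives
\[
    h(x^k-v^k+\bar v)\le h(\bar v)+\inner{\nabla h(x^k)}{x^k-v^k}+\tfrac12\|v^k-\bar v\|^2.
\]
Add these and average over $k$. The gradient terms cancel, and Jensen's inequality yields
\[
    G\le h(\bar v)+\frac1K\sum_{k=1}^K\Big(\inner{v^k}{z^k}+\tfrac12\|v^k-\bar v\|^2\Big).
\]
Now use $\frac1K\sum_k\|v^k-\bar v\|^2=\frac1K\sum_k\|v^k\|^2-\|\bar v\|^2$ and \eqref{eq:tele}.
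\end{proof}

A second use of \eqref{eq:three}, this time at $x^0$, bounds the right-hand side of \eqref{eq:key}.

\begin{theorem}[Convergence of DYS-$fg$]\label{thm:fg}
Let $f$ and $g$ be CCP, let $h$ be convex and $L$-smooth, and let $\alpha>0$ satisfy $\alpha L\le1$. For all $K\ge1$, the iterates of \eqref{eq:fg} satisfy \eqref{eq:main}.
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}, so that $h$ is $1$-smooth. Put $t=(K+1)/2\ge1$ and $w=t\bar v$. Convexity, $h(0)=0$, and \eqref{eq:three} with $(a,b,c)=(x^0,w,0)$ give
\[
    t\,h(\bar v)\le h(w)\le\inner{\nabla h(x^0)}{w}+\tfrac12\|w-x^0\|^2.
\]
Multiply \eqref{eq:key} by $t$ and use $z^0+\nabla h(x^0)=x^0-u^0$ to obtain
\[
    tG\le\tfrac12\|w-x^0\|^2+\inner{x^0-u^0}{w}-\|w\|^2
    =\tfrac12R^2-\tfrac12\|w+u^0\|^2.
\]
Thus $G\le R^2/(2t)=R^2/(K+1)$.
\end{proof}

Tightness follows from the example of \cite[Theorem~3.8]{NSJM25}, which we rescale.

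\begin{theorem}[Worst-case example for DYS-$fg$]\label{thm:fg-ex}
For all $n\ge1$, $K\ge1$, and $\alpha>0$, some instance of \eqref{eq:fg} with $h=0$ and $R=1$ attains equality in \eqref{eq:main}.
\end{theorem}

\begin{proof}
Under \eqref{eq:normal}, take $f=\|\cdot\|$, $g=h=0$, and $x^0=-u^0=\frac{K+1}2e_1$. Then $z^0=(K+1)e_1$, the map $\prox_{g^*}$ is zero, and $\prox_f(re_1)=(r-1)e_1$ for $r\ge1$. So $u^k=0$ and $x^k=(K+1-k)e_1$ for $1\le k\le K$. This gives $G=\|\bar x\|=(K+1)/2$, while $R^2=(K+1)^2/2$. Rescale as in Section~\ref{sec:normal}.
\end{proof}

\subsection{Discussion: DRS and the effect of the update order}

Without the smooth term, the two orders have the same exact rate.

\begin{corollary}[Exact rate of DRS]\label{cor:drs}
For all $n\ge1$, $K\ge1$, and $\alpha>0$, both DRS-$gf$ and DRS-$fg$ satisfy \eqref{eq:main} for all CCP $f$ and $g$. Each attains equality on an instance with $R=1$.
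\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:gf} and~\ref{thm:fg} with $h=0$ and $L=0$, so that $\alpha$ is unrestricted. Theorem~\ref{thm:fg-ex} gives equality for DRS-$fg$. With the sign of $u^0$ reversed in that example, DRS-$gf$ has the same $z^0$ and the same iterates for $k\ge1$.
\end{proof}

For $0<\alpha L\le1$ and $n\ge2$, Theorems~\ref{thm:gf-ex} and~\ref{thm:fg} show that the worst case of DYS-$gf$ is strictly worse than that of DYS-$fg$. At $\alpha L=1$, the separation in \cite[Theorem~4.3]{NSJM25} also covers $n=1$. To recover that case, we use their example with different coefficients. Under \eqref{eq:normal}, let
\[
    f(y)=K|y|,\qquad g^*(y)=|y|,\qquad h(y)=\tfrac12y^2,\qquad x^0=u^0=\tfrac{K+2}2.
\]
In \eqref{eq:gf} we then have $x^k=\prox_f(-u^k)$. The iterates are $(x^1,u^1)=(-1,K+1)$ and $(x^k,u^k)=(0,K+1-k)$ for $2\le k\le K$, so
\[
    G=\frac{K+3}2+\frac1K+\frac1{2K^2}>\frac{K+3}2+\frac1{2(K+1)}=\frac{R^2}{K+1}.
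\]

The proofs also explain the difference between the orders. Take $\alpha=L=1$. For DYS-$gf$, the three-point inequality costs half the second moment $\frac1K\sum_k\|v^k\|^2$ of the decrements. For DYS-$fg$, the shift by $\bar v$ lowers the cost to half their variance. The saving is $\frac12\|\bar v\|^2$, which turns the $K$ in \eqref{eq:tele} into $K+1$. The shift leaves the term $h(\bar v)$, and this is controlled by the gradient step at $x^0$, which only DYS-$fg$ takes.

\section{Conclusion}\label{sec:conclusion}

The exact rates of \cite{NSJM25} follow from the usual tools of ergodic analysis, once Jensen's inequality for the smooth term is applied at suitable points. Together with Theorem~\ref{thm:gf-ex}, this determines the worst-case constant of all four algorithms for $\alpha L\le1$ and $n\ge2$. For DYS-$gf$ with $L>0$, our examples approach the constant in a limit, and their comparison pair is not a saddle point. We have not determined its exact constant in dimension one, or when the comparison pair is required to be a saddle point.

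\end{document}
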